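\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Recovering Density Through Noise:\\ Path Distances on Noisy High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
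\maketitle

\begin{abstract}
The continuum limit of power-weighted shortest path distances (PWSPDs, or Fermat distances) is determined for manifold data corrupted by high-dimensional noise that is strong enough to scramble nearest neighbors. The noise replaces the intrinsic dimension by an explicit effective dimension $\Delta$, of order $\sqrt{D\log n}$ for $n$ points with isotropic noise in $\R^D$. Powers $p\ll\Delta$ no longer see the sampling density $f$. For $p\sim\beta\Delta$, the PWSPD of the raw data converges, with an explicit normalizing constant, to the geodesic distance weighted by $f^{-\beta}$, even when the noise vectors are much longer than the diameter of the manifold. This holds up to a sharp threshold $\beta_c$, beyond which the distance collapses to a sum of two nearest neighbor terms. A second sharp threshold governs uniform convergence. The constants depend on the noise through only three scalars, and the thresholds are finite for Gaussian noise and infinite for noise uniform on a ball. These results answer, in high ambient dimension, questions raised by Little, McKenzie, and Murphy.
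\end{abstract}

\section{Introduction}

High-dimensional data sets are often modeled as samples from a low-dimensional manifold, and most of the theory of data-driven metrics is developed under this hypothesis. Measured data, however, carry noise in every ambient coordinate. When there are many coordinates, a little noise in each is enough to change which points are nearest neighbors. Metrics built from shortest paths look especially exposed, because an optimal path seeks out the edges that the noise has made atypically short. This article determines what such metrics measure in that situation.

\subsection{Power-Weighted Shortest Path Distances and Noise}

\begin{defn}
Let $\X\subset\R^D$ be finite and $p\ge1$. The \emph{discrete PWSPD} between $x,x'\in\X$ is given by
\[
\ell_p^p(x,x')=\min\sum_{j=1}^k\|x_j-x_{j-1}\|^p,
\]
the minimum being over paths $x=x_0,\dots,x_k=x'$ in $\X$. We call the sum the \emph{cost} of the path.
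\end{defn}

\begin{defn}
Let $f$ be a positive continuous density on a compact $d$-dimensional Riemannian manifold $\M$. For $\beta\ge0$ put
\[
\F_\beta(y,y')=\inf\int f^{-\beta}\,ds,
\]
the infimum being over piecewise $C^1$ curves from $y$ to $y'$. The \emph{continuum PWSPD} with power $q\ge 1$ is given by $\mathcal L_q^q=\F_{(q-1)/d}$. The geodesic distance is $\D=\F_0$.
\end{defn}

For $n$ noiseless samples from $f$ and fixed $p>1$, the quantity $n^{(p-1)/d}\ell_p^p$ converges to a constant multiple of $\mathcal L_p^p$ \cite{HDH,GJS}. The constant is the time constant of Euclidean first passage percolation (FPP) \cite{HN}, for which no formula is known when $d\ge2$. Gromov--Hausdorff convergence and stability under outliers were shown in \cite{FBMG}, rates were obtained in \cite{LMM,GLMM}, and the choice of $p$ was studied in \cite{Chazal}.

Little, McKenzie, and Murphy \cite[Section 5]{LMM} asked what happens when the data lie only near $\M$. They predicted that noisy PWSPDs converge to manifold PWSPDs for large $p$ when the distribution concentrates on $\M$, as with Gaussian noise, but not when it fills a tube around $\M$, as with bounded uniform noise. They also asked which noise distributions are most harmful. Their discussion does not fix an asymptotic regime, and we take it up when the ambient dimension is large.

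In that regime, noise is known to add a nearly constant amount to all squared distances \cite{ElK}. High dimension also produces \emph{hubs}, points of small norm that are close to unusually many others \cite{RNI}. In the experiments of \cite{DBK}, PWSPDs gave little benefit over Euclidean distances under such noise. There are guarantees for procedures that first correct the distances \cite{LKL} or average the points \cite{Shen}. We know of no limit theorem for the PWSPD of the raw data once the noise has scrambled its nearest neighbors. We work with the following model.

\begin{assumption}\label{ass}
$\M$ is a fixed closed, connected, smooth Riemannian manifold of dimension $d\ge1$, and $f$ is a fixed positive continuous density on $\M$. For each $n$, $\M$ is isometrically embedded in $\R^D$, $D=D(n)$, with reach bounded below uniformly in $n$. The data set $\X$ consists of $X_i=Y_i+Z_i$, $1\le i\le n$, where $Y_i\sim f$ and $Z_i\sim Z$ are all independent. The law of $Z$ may depend on $n$ and is of one of two types.
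\begin{itemize}
\item[(N1)] In some orthonormal basis $Z=(\sigma_1W_1,\dots,\sigma_DW_D)$, where the $W_k$ are independent, centered, of variance one, and uniformly sub-Gaussian.
\item[(N2)] $Z$ is uniform on a ball centered at the origin.
\end{itemize}
Let $\Sigma$ be the covariance of $Z$, and put $h=(\tr\Sigma^2)^{1/4}$ and $\kappa=\Var[\|Z\|^2]/h^4$. For some $\gamma\in(0,1/d)$ and $\bk\in[0,\infty)$,
\[
\tr\Sigma^2\ge\|\Sigma\|^2\log^{12}n,\qquad h=n^{-\gamma+o(1)},\qquad\kappa\to\bk .
\]
\end{assumption}

Type (N1) includes anisotropic Gaussian noise, and type (N2) gives data supported on a tube around $\M$. For $\Sigma=\sigma^2I$ we have $h=\sigma D^{1/4}$, and the first condition reads $D\ge\log^{12}n$. There is no upper bound on $D$, so the typical length $\sqrt{\tr\Sigma}$ of a noise vector may tend to infinity. The noise makes squared distances fluctuate by about $h^2$. The second condition therefore places the noise between the sample spacing $n^{-1/d}$ and the size of $\M$.

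\subsection{Summary of Contributions}

Write $\alpha=1-\gamma d$, so that a ball of radius $h$ in $\M$ contains $n^{\alpha+o(1)}$ of the $Y_i$. Our main result, Theorem \ref{thm:main}, makes three contributions.

First, it identifies the continuum limit. We define an \emph{effective dimension}
\[
\Delta\sim\frac{\tr\Sigma}{\sqrt{\tr\Sigma^2}}\,\sqrt{\frac{8\alpha\log n}{1+\kappa}}
\]
and an explicit constant $K_n$. If $p\ge2$, $p/\tr\Sigma\to\infty$ and $p/\Delta\to\beta<\infty$, then in probability
\begin{equation}\label{eq:main}
\frac{\ell_p^p(X_1,X_2)}{K_n\F_\beta(Y_1,Y_2)+R_1^p+R_2^p}\longrightarrow1,
\end{equation}
where $R_i$ is the Euclidean distance from $X_i$ to its nearest neighbor in $\X$. Thus the density exponent $(p-1)/d$ of the noiseless theory becomes $p/\Delta$. Powers $p\ll\Delta$ see only geometry, while powers of order $\Delta$ recover the density with no denoising step.

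Second, it locates two sharp thresholds. Put
\begin{equation}\label{eq:thresholds}
e_c=\alpha\left(2-\sqrt{\frac{4+\bk}{1+\bk}}\right),\qquad
e_u=e_c+\sqrt{\frac{\alpha\bk}{1+\bk}},\qquad
\beta_c=\frac\gamma{e_c},\qquad\beta_u=\frac\gamma{e_u},
\end{equation}
with $\beta_c=\beta_u=\infty$ if $\bk=0$. The manifold term dominates \eqref{eq:main} for $\beta<\beta_c$, and the nearest neighbor terms dominate for $\beta>\beta_c$. Convergence is uniform over all pairs for $\beta<\beta_u$, and is not uniform for $\beta>\beta_u$.

Third, it compares noise distributions. The constants depend only on $\tr\Sigma$, $\tr\Sigma^2$ and $\Var[\|Z\|^2]$, and both thresholds decrease with $\bk$. The prediction of \cite{LMM} for Gaussian noise holds for density exponents below $(1+1/\sqrt2)\gamma/\alpha$ and fails above this value. Uniform noise on a ball is less harmful, since every continuum PWSPD can be recovered under it.

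\subsection{Notation}

Let $\Lambda=2/(1+\sqrt{1+\kappa})$, and let $\omega$ be the unique positive solution of
\begin{equation}\label{eq:omega}
n\left(\frac{2\pi h^2}{\omega}\right)^{d/2}\Lambda\,e^{-(1+\kappa)\omega^2/2}=\sqrt{2\pi}\,\omega .
\end{equation}
Then $(1+\kappa)\omega^2/2\sim\alpha\log n$. The other scales are defined in Table \ref{tab:notation}. Since $\tr\Sigma\ge h^4/\|\Sigma\|\ge h^2\log^6n$, we have $r^2\sim2\tr\Sigma$ and $\Delta\ge\log^6n$ for large $n$. In particular, $p/\tr\Sigma\to\infty$ means that $N\to\infty$, which is automatic if $\beta>0$. When $\beta_n\to\beta<\infty$, the normalizing constant is
\begin{equation}\label{eq:K}
K_n=r^{p-1}\frac{p^{p/2}}{(p-1)^{(p-1)/2}}\,\Psi(\beta),\qquad
\Psi(\beta)=\frac1{e\beta\,\Gamma(1+1/\beta)^\beta},\qquad\Psi(0)=1 .
\end{equation}

\begin{table}[h]
\centering\small
\begin{tabular}{l|l}
\toprule
\textsc{Notation}&\textsc{Interpretation}\\
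\midrule
$a=h/\sqrt\omega$&local length scale on $\M$; $a=n^{-\gamma+o(1)}$\\
$r^2=2\tr\Sigma-2(1+\kappa)\omega h^2$&squared length of a critical edge in $\R^D$\\
$\Delta=r^2/a^2$&effective dimension\\
$\beta_n=p/\Delta$&density exponent\\
$N=\sqrt p/r=\sqrt{\beta_n}/a$&order of the number of edges used to cross $\M$\\
$V=e^{\omega^2/2}$&number of usable points at scale $a$; $V=n^{\alpha/(1+\bk)+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Scales used in the analysis.}\label{tab:notation}
\end{table}

Assumption \ref{ass} is in force throughout, $n$ is large, and $c,C>0$ do not depend on $n$. In expressions such as $1+C\epsilon$ they do not depend on $\epsilon$ either. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$, uniformly in the parameters at hand. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability, so polynomially many such events may be intersected. It holds \emph{asymptotically almost surely} (a.a.s.) if its probability tends to one. The centered Gaussian law of variance $\kappa\ge0$ is $\mathcal N_\kappa$.

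\section{Local Analysis: Noise and Edge Lengths}\label{sec:local}

We first describe the edges leaving a single point. A data point is identified with the pair $x=(y,z)$, and we call $y\in\M$ its \emph{position}. Put
\[
t(z)=\frac{\|z\|^2-\tr\Sigma}{h^2},\qquad w(z)=t(z)+\kappa\omega,\qquad G(z,z')=\frac{\langle z,z'\rangle}{h^2}.
\]
The length of an edge, and the part of it due to noise, are measured by
\begin{equation}\label{eq:zeta}
\xi=\frac{\|y+z-y'-z'\|^2-r^2}{2a^2},\qquad
\zeta=\frac{\|z-z'\|^2-r^2}{2a^2}=\omega\left(\omega+\frac{w(z)+w(z')}2-G(z,z')\right).
\end{equation}
The edge costs $r^p\tau(\xi)$, where $\tau(\xi)=(1+2\xi/\Delta)_+^{p/2}$. The function $\tau$ is nondecreasing, is convex for $p\ge2$, and satisfies
\begin{equation}\label{eq:tau}
\tau(\xi)\le e^{\beta_n\xi}\ \text{ for all }\xi,\qquad
\log\tau(\xi)=(1+o(1))\beta_n\xi\ \text{ for }|\xi|\le\log^2n .
\end{equation}

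\subsection{Gaussian Approximation}

Optimal paths use edges whose probability is polynomially small in $n$. We therefore need a Gaussian approximation with small relative error.

\begin{defn}
A vector $z$ is \emph{good} if the covariance matrix of $(t(Z),G(z,Z))$ is entrywise within $\log^{-3}n$ of $\diag(\kappa,1)$ and, in case (N1), $\max_k\sigma_k|z_k|\le h^2\log^{-5}n$. A pair $(z,z')$ is \emph{good} if both vectors are good and $|\langle z,\Sigma z'\rangle|\le h^4\log^{-3}n$.
\end{defn}

Let $\delta_n=(\log n)^{-0.55}$, so that $\omega\delta_n\to0$. The next Lemma is proved in Appendix \ref{app:local}.

\begin{lem}\label{lem:gauss}
(a) W.o.p.\ $Z$ is good. For each good $z$, w.o.p.\ $(z,Z)$ is good. For each unit vector $v$, w.o.p.\ $|\langle v,Z\rangle|\le h\log^{-2}n$.

(b) Let $(z,z')$ be good, let $S=(t(Z),G(z,Z),G(z',Z))$, and let $S^*$ be a centered Gaussian vector with covariance $\diag(\kappa,1,1)$. For Borel $u:\R^3\to[0,n^C]$, let $u^+$ and $u^-$ be its supremum and infimum over open balls of radius $\delta_n$. Then, uniformly and up to negligible additive errors,
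\[
(1-o(1))\,\Ex u^-(S^*)\le\Ex u(S)\le(1+o(1))\,\Ex u^+(S^*).
\]
\end{lem}

Every good $z$ belongs to a good pair, so (b) also applies to $(t(Z),G(z,Z))$ for a single good $z$. We refer to computations with $S^*$ as the \emph{Gaussian model}.

For a large constant $C_0$, call the sample \emph{regular} if for all $i\ne j$ the pair $(Z_i,Z_j)$ is good, $|t(Z_i)|$ and $|G(Z_i,Z_j)|$ are at most $C_0\omega$, and $|\langle Y_i-Y_j,Z_i-Z_j\rangle|\le2\|Y_i-Y_j\|h\log^{-2}n$. By Lemma \ref{lem:gauss} and a union bound, the sample is regular a.a.s. All statements below about edge costs are made on this event. Since $h\log^{-2}n=o(a)$, every edge of a regular sample satisfies, uniformly,
\begin{equation}\label{eq:split}
\xi=\zeta+(1+o(1))\frac{\|y-y'\|^2}{2a^2}+o(1),\qquad|\zeta|\le C\log n .
\end{equation}

\subsection{Counting Short Edges}

Call $(y,z)$ a \emph{core point} if $z$ is good and $|w(z)|\le\sqrt\omega$. If $\bk>0$, these are hubs and form a polynomially small fraction of the data. Our long paths will be built from core points.

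\begin{lem}\label{lem:count}
Let $B\subset\M$ be a ball of radius between $ca$ and $Ca$. Uniformly in good pairs $(z,z')$, in $b,b'\in[0,1]$ and in $A\in[1,\sqrt\omega]$,
\[
n\,\Prob\big[Y\in B,\ |w(Z)|\le A,\ G(z,Z)\ge b\omega,\ G(z',Z)\ge b'\omega\big]=V^{1-b^2-b'^2+o(1)}.
\]
Either condition on $G$ may be removed together with its term in the exponent.
\end{lem}

\begin{proof}
By \eqref{eq:omega}, $n\Prob[Y\in B]=V^{1+\kappa+o(1)}$. In the Gaussian model, $w(Z)$ has law
\begin{equation}\label{eq:tilt}
e^{\omega w-\kappa\omega^2/2}\,\mathcal N_\kappa(dw).
\end{equation}
The three conditions on $Z$ are then independent, with probabilities $V^{-\kappa+o(1)}$, $V^{-b^2+o(1)}$ and $V^{-b'^2+o(1)}$. These estimates survive moving the thresholds by $\delta_n$, so Lemma \ref{lem:gauss} applies.
\end{proof}

Finding $K_n$ requires a count that is accurate to a factor $1+o(1)$. Consecutive edges are dependent through the norm of their common vertex, and we handle this dependence with a transfer operator of Mehler type. For functions $\Phi,H$ on $\R$ and an event $E$, write
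\[
\mathcal I(z;E)=n(2\pi a^2)^{d/2}\,\Ex\left[\Phi(\zeta(z,Z))\frac{H(w(Z))}{H(w(z))}\mathbf 1_E\right],\qquad
I=\int_\R\Phi(\zeta)e^\zeta d\zeta .
\]

\begin{lem}\label{lem:transfer}
Let $\phi(w)=e^{-\Lambda w^2/8}$ and fix $\epsilon>0$. There are constants $\eta>0$ and $A\ge1$ with the following properties.

(a) Let $H(w)=(\phi(w)+\eta)e^{-\omega w/2}$. Fix $\Phi>0$ with $\log\Phi$ Lipschitz and $I<\infty$. Uniformly in good $z$ with $|t(z)|\le C_0\omega$,
\[
\mathcal I\big(z;\ |t(Z)|,|G(z,Z)|\le C_0\omega\big)\le(1+\epsilon)I+o(1).
\]

(b) Let $H(w)=\phi(w)\mathbf 1_{|w|\le A}e^{-\omega w/2}$. Fix a continuous compactly supported $\Phi$. Uniformly in good $z$ with $|w(z)|\le A$,
\[
\mathcal I(z;\ Z\text{ good})=\vartheta(z)I+o(1),
\]
where $\vartheta(z)\in[1-\epsilon,1]$ does not depend on $\Phi$.
\end{lem}

\begin{proof}
Write $w=w(z)$ and $w'=w(Z)$. By \eqref{eq:zeta}, $G=\omega+(w+w')/2-\zeta/\omega$. Inserting this in the Gaussian density, and using \eqref{eq:tilt} and \eqref{eq:omega}, we obtain in the Gaussian model the exact identity
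\begin{equation}\label{eq:exact}
n(2\pi a^2)^{d/2}e^{-\omega(w'-w)/2}\,\Prob[d\zeta,dw']
=\Lambda^{-1}\exp\left(-\frac12\Big(\frac{w+w'}2-\frac\zeta\omega\Big)^2\right)e^\zeta d\zeta\,\mathcal N_\kappa(dw').
\end{equation}
The first exponential on the right differs from $e^{-(w+w')^2/8}$ by at most $\min\{1,|\zeta|/\omega\}$. This leads to the operator
\[
Tu(w)=\Lambda^{-1}\int e^{-(w+w')^2/8}u(w')\,\mathcal N_\kappa(dw').
\]
Note that $\kappa=4(1-\Lambda)/\Lambda^2$ and $c\le\Lambda\le1$. Completing the square gives
\begin{equation}\label{eq:mehler}
T(\phi u)(w)=\phi(w)\,\Ex\,u\big(-(1-\Lambda)w+2\sqrt{1-\Lambda}\,\mathsf g\big),\qquad\mathsf g\sim\mathcal N_1 .
\end{equation}
In particular $T\phi=\phi$. Also $T1(w)\le Ce^{-cw^2}$, so $T1\le1$ outside a fixed bounded interval. Choose $\eta$ so that $\eta T1\le\epsilon\phi$ on that interval. Then $T(\phi+\eta)\le(1+\epsilon)(\phi+\eta)$ everywhere. By \eqref{eq:mehler}, for $|w|\le A$ the ratio $\vartheta=T(\phi\mathbf 1_{[-A,A]})(w)/\phi(w)$ lies between $\Prob[2|\mathsf g|\le\Lambda A]$ and $1$. Choose $A$ so that this probability is at least $1-\epsilon$.

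In both parts the integrand of $\mathcal I$ is bounded by $n^C$. Moving $(t(Z),G(z,Z))$ by $\delta_n$ changes $\zeta$ and $\omega w'$ by $o(1)$. In (a), this changes $\Phi(\zeta)H(w')$ by a factor $1+o(1)$. Lemma \ref{lem:gauss}, \eqref{eq:exact} and dominated convergence therefore give
\[
\mathcal I\le\frac{I\,T(\phi+\eta)(w)+o(1)}{\phi(w)+\eta}\le(1+\epsilon)I+o(1).
\]
In (b) we may assume $\Phi\ge0$, and the restriction to good $Z$ has a negligible effect. The upper and lower envelopes of $\Phi$ converge to $\Phi$ uniformly. Those of $\phi\mathbf 1_{[-A,A]}$ differ by $o(1)$ in $L^1(\mathcal N_\kappa)$. The same computation then gives matching upper and lower bounds.
\end{proof}

\section{Time Constants for Noisy PWSPD}\label{sec:time}

In this section $p\ge2$, $N\to\infty$ and $\beta_n\to\beta<\infty$. We show that the optimal cost of travel is $K_nf^{-\beta}$ per unit length. Put $\tau_*=(p/(p-1))^{p/2}\in[\sqrt e,2]$. Then \eqref{eq:K} reads
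\begin{equation}\label{eq:mu}
K_n=\frac{r^p\mu_n}a\asymp r^pN,\qquad\mu_n=\tau_*\Psi(\beta)\sqrt{\frac{p-1}\Delta}.
\end{equation}
If $\beta>0$, then $\mu_n\to\mu:=(e\beta)^{-1/2}\Gamma(1+1/\beta)^{-\beta}$. We will often use that
\begin{equation}\label{eq:small}
n^{s\beta_n}=o(N)\qquad\text{for fixed }s\ge0\text{ with }s\beta<\gamma .
\end{equation}
Indeed, if $\beta_n\le1/\log n$ the left side is bounded, and otherwise $N=n^{\gamma+o(1)}$.

An \emph{$\epsilon$-chart} is a normal coordinate ball in $\M$ with two properties. The coordinate distance $|y-y'|$, the geodesic distance and the ambient distance agree on it up to factors $1\pm\epsilon$. Both $f$ and the Lebesgue density of $Y$ agree on it with a constant $f_0$ up to factors $1\pm\epsilon$. Every point is the center of an $\epsilon$-chart that does not depend on $n$, because the bound on the reach gives $\D(y,y')=(1+O(\|y-y'\|))\|y-y'\|$ as $\|y-y'\|\to0$ \cite[Proposition 6.3]{NSW}.

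In coordinates, an edge from $(y,z)$ to $(y',z')$ is described by $\zeta$ and $g=(y'-y)/a\in\R^d$. Put
\[
\bar\xi=\zeta+\tfrac12|g|^2,\qquad m(dg\,d\zeta)=(2\pi)^{-d/2}e^\zeta\,dg\,d\zeta .
\]
In the variables $(g,\bar\xi)$, $m$ is the product of the standard Gaussian law and $e^{\bar\xi}d\bar\xi$. For $\beta>0$, $f_1>0$ and a unit vector $v$, define
\begin{equation}\label{eq:Q}
\lambda=\beta^{-1/2},\qquad\theta=\sqrt e\,\big(f_1\Gamma(1+1/\beta)\big)^\beta,\qquad
\Q_0=f_1\exp\big(\lambda\langle g,v\rangle-\theta e^{\beta\bar\xi}\big)\,m .
\end{equation}
Direct integration shows that $\Q_0$ is a probability measure, under which $g$ has mean $\lambda v$ and $\theta e^{\beta\bar\xi}$ has a Gamma law with mean $1/\beta$. Moreover $\lambda/\theta=\mu f_1^{-\beta}$.

This is the classical tilt that gives the speed of a general branching random walk \cite{Biggins}. The closest result to ours is that of Dey and Kim \cite{DK}, who show that such a speed determines the time constant of FPP with independent weights on spread-out cycles. Our edge lengths are dependent, and when $D\ll n$ they are functions of far fewer than $n^2$ variables. We therefore count paths directly.

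\subsection{Lower Bounds}

\begin{lem}\label{lem:first}
Suppose that $Y$ has Lebesgue density at most $f_+$ in a coordinate patch. Let $F(g,\zeta)$ be a fixed continuous function, Lipschitz in $\zeta$ uniformly in $g$, with $f_+\int e^Fdm<1$. Then a.a.s.\ every path of distinct data points positioned in the patch satisfies $\sum_jF(g_j,\zeta_j)\le C\log n$, the sum being over its edges.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:transfer}(a) to $\Phi(\zeta)=(2\pi)^{-d/2}\int e^{F(g,\zeta)}dg$, with $\epsilon$ so small that $(1+\epsilon)f_+I<1$. Give a path $x_0,\dots,x_k$ the weight
\[
\frac{H(w(z_k))}{H(w(z_0))}\exp\sum_jF(g_j,\zeta_j)
\]
if all $z_j$ are good and all $|t(z_j)|$ and $|G(z_{j-1},z_j)|$ are at most $C_0\omega$, and weight zero otherwise. Integrate out $x_k,\dots,x_1$ in turn. Each integration, multiplied by the at most $n$ choices of an index, contributes at most $f_+\mathcal I\le1-c$. So the expected total weight of all paths is at most $n/c$, and a.a.s.\ every weight is at most $n^2$. On a regular sample the restrictions hold and $n^{-C}\le H\le n^C$.
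\end{proof}

\begin{prop}\label{prop:lower}
For every $\epsilon>0$, a.a.s.\ $\ell_p^p(X_i,X_j)\ge K_n(\F_\beta(Y_i,Y_j)-\epsilon)$ for all $i,j$.
\end{prop}

\begin{proof}
We first show that a.a.s.\ every path of distinct points in a given $\epsilon$-chart, with end positions $y$ and $y'$, costs at least
\begin{equation}\label{eq:locallower}
K_n\big((1-C\epsilon)f_0^{-\beta}|y-y'|-o(1)\big).
\end{equation}
Multiply the coordinates by $1-2\epsilon$. Then $\xi\ge\bar\xi-o(1)$ by \eqref{eq:split}, and the density is at most $f_+=(1+C\epsilon)f_0$.

\underline{Case $\beta>0$.} Take $f_1=(1+\epsilon)f_+$ in \eqref{eq:Q}. Let $\tau_B$ be the supremum of $0$ and the tangent lines to $u\mapsto e^{\beta u}$ at points of $[-B,B]$. It is Lipschitz and increases to $e^{\beta u}$ as $B\to\infty$. Put
\[
F=\lambda\langle g,v\rangle-\theta\tau_B(\bar\xi).
\]
The integral $\int e^Fdm$ is finite for large $B$ and decreases to $1/f_1$. So Lemma \ref{lem:first} applies for a large fixed $B$, and gives
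\[
\sum_j\tau_B(\bar\xi_j)\ge\mu f_1^{-\beta}\langle y'-y,v\rangle/a-C\log n .
\]
The convex functions $\tau(u-o(1))$ converge locally uniformly to $e^{\beta u}$, together with their derivatives. Hence $\tau(\xi)\ge(1-o(1))\tau_B(\bar\xi)$ on every edge. Letting $v$ range over a finite $\epsilon$-net of the sphere gives \eqref{eq:locallower}, because $a\log n\to0$.

\underline{Case $\beta=0$.} For a large constant $B$, Lemma \ref{lem:first} applies to
\[
F=\tfrac{1-\epsilon}2|g|^2-\bar\xi-\epsilon|\bar\xi|-B .
\]
The tangent line to $\tau$ at $\Delta/(2p-2)$ is $\tau_*/2+b\xi$, where $b=\tau_*(p-1)/\Delta\to0$. Thus $\tau(\xi)\ge\tau_*/2-o(1)+b\bar\xi$. Multiply this by $1+\epsilon$ if $\bar\xi\ge0$ and by $1-\epsilon$ otherwise, and use $\tau\ge0$. We obtain
\begin{align*}
(1+\epsilon)\tau(\xi)&\ge(1-\epsilon)\tfrac{\tau_*}2-o(1)+b(\bar\xi+\epsilon|\bar\xi|)\\
&\ge(1-2\epsilon)\tfrac12\big(\tau_*+b|g|^2\big)-bF\ \ge\ (1-2\epsilon)\mu_n|g|-bF,
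\end{align*}
since $\sqrt{\tau_*b}=\mu_n$. Summing over the path gives \eqref{eq:locallower}, because $b\log n=o(\mu_n/a)$.

Now cover $\M$ by finitely many $\epsilon$-charts, and choose $\eta>0$ so that every geodesic ball of radius $3\eta$ lies in one of them. By \eqref{eq:split}, an edge with $\D(y,y')\ge\eta$ has squared length at least $r^2+c$. By Bernoulli's inequality it costs at least $cr^pN^2/2$, which is much larger than $K_n$. So it suffices to consider paths without such edges.

Cut such a path into pieces, ending each piece when its position first reaches distance $\eta$ from its start. Each piece lies in a chart, where $\F_\beta(y,y')\le(1+C\epsilon)f_0^{-\beta}|y-y'|$. By \eqref{eq:locallower}, each piece but the last costs at least $(1-C\epsilon)K_n\F_\beta(y,y')$. The last does so up to an error $o(K_n)$. The triangle inequality completes the proof, since $\F_\beta$ is bounded and $\epsilon$ is arbitrary.
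\end{proof}

\subsection{Upper Bounds}

We build paths from efficient pieces joined by short links. After conditioning on any two data points, the others contain w.o.p.\ a Poisson process $\Pi$ with intensity $n-n^{2/3}$ times the law of $(Y,Z)$, obtained by keeping a Poisson number of them. It is thus enough to find paths in $\Pi$. We use a weighted Poisson form of Janson's inequality \cite{Janson}, whose proof is recalled in Appendix \ref{app:time}.

\begin{lem}\label{lem:janson}
Let $\Pi$ be a Poisson process with finite nonatomic intensity. Let $\chi\ge0$ be a bounded measurable function of $k$-tuples, and let $\W(\Pi)$ be the sum of $\chi$ over tuples of distinct points of $\Pi$. If $\Ex[\W(\Pi\cup\mathbf x)-\W(\Pi)]\le\Theta$ whenever $\chi(\mathbf x)>0$, then $\Prob[\W=0]\le\exp(-\Ex\W/\Theta)$.
\end{lem}

The first application provides the links. It does not involve $p$.

\begin{lem}\label{lem:link}
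Fix $\epsilon\in(0,1)$. A.a.s.\ every ball of radius $a$ in $\M$ contains the position of a core data point, and any two core data points $x,x'$ are joined by a path of at most $C_\epsilon$ edges, each with $\xi\le\epsilon\log n+2\D(y,y')^2/a^2$.
\end{lem}

\begin{proof}
The first claim follows from Lemma \ref{lem:count} and a union bound over an $a/2$-net. For the second, condition on core points $x_0=x$ and $x_{k+1}=x'$ that form a good pair. Here $k=\lceil1/s\rceil$ and $s=\epsilon/4$. Let $\chi(x_1,\dots,x_k)$ be the indicator that the $x_j$ are core points positioned within $a$ of $y$, that all pairs among $z_0,\dots,z_{k+1}$ are good, and that $G(z_{j-1},z_j)\ge\sqrt{1-s}\,\omega$ for $1\le j\le k+1$. By \eqref{eq:zeta}, \eqref{eq:split} and $\omega^2\le2\log n$, such a path has the required edges.

Consider the expected number of ways to join a given good pair through $j\ge1$ such points of $\Pi$. By Lemma \ref{lem:count}, each of the first $j-1$ points contributes $V^{s+o(1)}$ and the last contributes $V^{2s-1+o(1)}$. Bad pairs contribute negligibly. The total is $V^{(j+1)s-1+o(1)}$, and in particular $\Ex\W=V^{(k+1)s-1+o(1)}$.

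Now fix $\mathbf x$ with $\chi(\mathbf x)=1$, and consider paths using at least one of its points. There are boundedly many ways to place those points. The remaining places form $J$ gaps, which are filled from $\Pi$ and together contain $E\le k+1$ edges. The expected number of fillings is at most $V^{Es-J+o(1)}$. If $J=1$, then $E\le k$. So for every $J\ge0$ we have $Es-J\le ks-1$, and we may take $\Theta=V^{ks-1+o(1)}$. By Lemma \ref{lem:janson} a path exists w.o.p., and a union bound over pairs finishes the proof.
\end{proof}

Choose core points within $a$ of points spaced at most $1/N=a/\sqrt{\beta_n}$ apart along a geodesic, and link consecutive ones. By \eqref{eq:tau}, for every $\epsilon>0$, a.a.s.\ all core data points satisfy
\begin{equation}\label{eq:crude}
\ell_p^p(x,x')\le C_\epsilon\,r^pn^{\epsilon\beta_n}\big(1+N\D(y,y')\big).
\end{equation}
This can be too large by a power of $n$. The next Lemma removes the loss. It realizes a prescribed law of steps $\Q$ whenever the relative entropy of $\Q$ with respect to the local intensity is negative.

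\begin{lem}\label{lem:piece}
Suppose that in a coordinate patch the intensity of $\Pi$ is at least $nf_-\,dy\,\Prob[Z\in dz]$. Fix a continuous compactly supported $\psi\ge0$ on $\R^d\times\R$ such that
\[
\Q=f_-\psi\,m\ \text{ is a probability measure},\qquad\int\log\psi\,d\Q<0 .
\]
Fix also $\epsilon>0$ and a continuous vector-valued function $u$ on $\R^d\times\R$. There is $\delta\in(0,\frac12)$ for which the following holds. Let $k\to\infty$ with $k\le n^\delta$, and let $y^*,\mathbf b\in\R^d$ be such that the patch contains the ball of radius $Cka(1+|\mathbf b|)$ about $y^*$. Then w.o.p.\ $\Pi$ contains a path $x_0,\dots,x_k$ of core points with $|y_0-y^*|\le a$, with $\psi(g_j-\mathbf b,\zeta_j)>0$ for all $j$, and with
\begin{equation}\label{eq:average}
\Big|\frac1k\sum_{j=1}^ku(g_j-\mathbf b,\zeta_j)-\int u\,d\Q\Big|\le\epsilon .
\end{equation}
\end{lem}

\begin{proof}
\underline{Step 1: a Markov chain.} Since $\int\log\psi\,d\Q<0$, there is $s\in(0,1)$ with $\int\psi^sd\Q<1$. Choose $\epsilon'>0$ with $(1-\epsilon')^{-s}\int\psi^sd\Q<1$, and take $A$ and $H$ from Lemma \ref{lem:transfer}(b) for this $\epsilon'$. Thin $\Pi$ so that its intensity $\nu$ is $nf_-\,dy\,\Prob[Z\in dz]$, restricted to the patch and to good $z$ with $|w(z)|\le A$.

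Let $\pi$ be the uniform probability density, with respect to $\nu$, on $\{|y-y^*|\le a\}$. Define a transition density by
\[
P(x,x')=\frac{\psi(g-\mathbf b,\zeta)}{\mathcal Z(z)}\,\frac{H(w(z'))}{H(w(z))},
\]
where $\mathcal Z(z)$ is the normalizing constant. The chain started from $\pi$ cannot reach the edge of the patch in $k$ steps. By Lemma \ref{lem:transfer}(b), $\mathcal Z(z)=\vartheta(z)+o(1)$. By the same Lemma, for each fixed continuous $\tilde u$ and uniformly in $x$,
\begin{equation}\label{eq:steplaw}
\int\tilde u(g-\mathbf b,\zeta)P(x,x')\,\nu(dx')=\int\tilde u\,d\Q+o(1).
\end{equation}

We have $P\le n^{o(1)}$. If $P(x,x')>0$, then $G(z,z')=\omega+O(1)$ and $y'$ lies in a ball of radius $Ca$ determined by $y$. So Lemma \ref{lem:count} bounds each of $\pi(x')$, $\pi P(x')$ and, for good pairs, $P^2(x,x')$ by $V^{-1+o(1)}$. For higher powers, integrate over the state two steps before $x'$. All the densities involved are at most $n^{o(1)}$, so the states that form a bad pair with $x'$ contribute negligibly. Therefore
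\begin{equation}\label{eq:hit}
\pi P^j(x')\le V^{-1+o(1)}\quad(j\ge0),\qquad
P^j(x,x')\le V^{-1+o(1)}\quad(j\ge2,\ (z,z')\text{ good}).
\end{equation}

\underline{Step 2: typical trajectories.} As is usual in second moment arguments for mean-field paths (see e.g.\ \cite{Ding}), we discard trajectories with an atypical subpath. Let $\mathcal A$ be the set of $(x_0,\dots,x_k)$ satisfying \eqref{eq:average} and the following two conditions:
\begin{itemize}
\item[(A1)] all pairs $(z_i,z_j)$ with $i\neq j$ are good, and $G(z_i,z_j)<\omega/2$ whenever $|i-j|\ge2$;
\item[(A2)] $\prod_{l=i+1}^jP(x_{l-1},x_l)\le V^{1/10}$ for all $i<j$.
\end{itemize}
The chain satisfies \eqref{eq:average} with probability $1-o(1)$, by \eqref{eq:steplaw} and Chebyshev's inequality for bounded martingale differences. It contains a bad pair with negligible probability. If $i<j-1$ and $(z_i,z_{j-1})$ is good, Lemma \ref{lem:count} bounds the conditional probability of $G(z_i,z_j)\ge\omega/2$ by $V^{-1/4+o(1)}$.

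In (A2) the factors $H$ telescope to $n^{o(1)}$. By \eqref{eq:steplaw} and the choice of $\epsilon'$, each remaining factor $\psi/\mathcal Z$ has conditional $s$-th moment at most one. So (A2) fails for given $i,j$ with probability at most $V^{-s/10+o(1)}$. For small $\delta$, a union bound over $i,j$ shows that $\mathcal A$ has probability $1-o(1)$.

\underline{Step 3: overlaps.} Apply Lemma \ref{lem:janson} with
\[
\chi(\mathbf x)=\mathbf 1_{\mathcal A}(\mathbf x)\,\pi(x_0)\prod_{j=1}^kP(x_{j-1},x_j).
\]
By Step 2, $\Ex\W=1-o(1)$. Fix $\mathbf x$ with $\chi(\mathbf x)>0$, and let $\mathbf x'$ be a path in $\Pi\cup\mathbf x$ with $\chi(\mathbf x')>0$ that uses a point of $\mathbf x$. The points of $\mathbf x$ occupy $J\ge1$ maximal runs of consecutive places in $\mathbf x'$. By (A1) for $\mathbf x$, each run is a subpath of $\mathbf x$ read in one of the two directions. There are thus at most $2(k+1)^3$ choices for each run and its location in $\mathbf x'$.

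By (A2) for $\mathbf x'$, the factors $P$ inside a run multiply to at most $V^{1/10}$. Having used this, drop the indicator of $\mathcal A$ and integrate the other points against $\nu$. By \eqref{eq:hit}, the part before the first run and each part between two runs contribute at most $V^{-1+o(1)}$. The part after the last run contributes at most one. For small $\delta$ we get
\[
\Ex[\W(\Pi\cup\mathbf x)-\W(\Pi)]\le\sum_{J\ge1}\big(2(k+1)^3V^{-9/10+o(1)}\big)^J\le V^{-1/2}.
\]
Hence $\Prob[\W=0]\le\exp(-V^{1/2}/2)$.
\end{proof}

\begin{prop}\label{prop:upper}
For every $\epsilon>0$, a.a.s.\ $\ell_p^p(X_i,X_j)\le K_n(\F_\beta(Y_i,Y_j)+\epsilon)$ for all core data points $X_i,X_j$.
\end{prop}

\begin{proof}
Take an $\epsilon$-chart and multiply its coordinates by $1+2\epsilon$. Then $\xi\le\bar\xi+o(1)$, and Lemma \ref{lem:piece} applies with $f_-=(1-C\epsilon)f_0$. Let $k=\lfloor N^\delta\rfloor$, and note that $N\le n$. Given a unit vector $v$, we choose $\psi$ and $\mathbf b$ as follows.

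\underline{Case $\beta>0$.} Let $\mathbf b=0$ and $\lambda_n=\lambda$, and take $f_1=(1-\epsilon)f_-$ in \eqref{eq:Q}. Writing $\Q_0=f_-\psi_0\,m$, we have
\[
\int\log\psi_0\,d\Q_0=\log(1-\epsilon)+\lambda^2-\frac1\beta<0,\qquad
\int g\,d\Q_0=\lambda v,\qquad\int e^{\beta\bar\xi}d\Q_0=\lambda\mu f_1^{-\beta}.
\]
Obtain $\psi$ from $\psi_0$ by a continuous cutoff and renormalization. By dominated convergence, this can be done with arbitrarily small change in the three integrals. Take $u=(g,e^{\beta\bar\xi})$. On the support of $\psi$ we have $\tau(\xi)\le(1+o(1))e^{\beta\bar\xi}$.

\underline{Case $\beta=0$.} Take any continuous compactly supported $\psi$ with $0\le\psi\le\frac12$ and $f_-\int\psi\,dm=1$. This is possible because $m$ has infinite mass. Let $\mathbf b=\lambda_nv$ with $\lambda_n=\sqrt{\Delta/(p-1)}\to\infty$. Every edge of the resulting path has $g=\lambda_nv+O(1)$ and $\zeta=O(1)$. So $\tau(\xi)\le(1+o(1))\tau_*=(1+o(1))\lambda_n\mu_n$.

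Put $L=ka\lambda_n\asymp k/N=o(1)$. In either case we obtain w.o.p.\ a \emph{piece}, by which we mean a path of core points that starts within $a$ of $y^*$, ends within $C\epsilon L$ of $y^*+Lv$, and costs at most $(1+C\epsilon)K_nf_0^{-\beta}L$. By a union bound, pieces exist simultaneously for all $v$ in a finite $\epsilon$-net and all $y^*$ in an $a$-net of the concentric ball of $7/8$ times the radius of the chart.

Let $x,x'$ be core data points positioned in the central quarter of the chart. Start from $x$. While the distance to $y'$ is at least $L$, link to a piece that starts within $2a$ and is aimed at $y'$, and follow it. Each such move reduces the distance by at least $(1-C\epsilon)L$, so the construction stays in the region where pieces exist. Finish by joining the last point to $x'$.

Use \eqref{eq:crude} with a parameter $\epsilon'$ so small that $\epsilon'\beta<\delta\gamma$. Then $n^{\epsilon'\beta_n}=o(k)$ by \eqref{eq:small}. Each link therefore costs $o(r^pk)=o(K_nL)$, and the final connection costs $o(r^pk^2)=o(K_n)$. This proves
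\begin{equation}\label{eq:localupper}
\ell_p^p(x,x')\le K_n\big((1+C\epsilon)f_0^{-\beta}|y-y'|+o(1)\big).
\end{equation}

Finally, cover $\M$ by the central quarters of finitely many $\epsilon$-charts. Any two positions are joined by a curve of bounded length that is within $\epsilon$ of optimal for $\F_\beta$. Cut it into a bounded number of arcs, each lying with its $a$-neighborhood in one central quarter. Choose core data points within $a$ of the cut points, and sum \eqref{eq:localupper} over the arcs.
\end{proof}

\section{Global Analysis: Hubs and the Continuum Limit}\label{sec:global}

Propositions \ref{prop:lower} and \ref{prop:upper} determine the PWSPD between core points. It remains to find the cost of reaching the core, which is the source of both thresholds.

\subsection{Nearest Neighbors and Hubs}

Put
\[
\varrho=\sqrt{\frac{4+\kappa}{4+4\kappa}}\in(\tfrac12,1],\qquad
\xi_*=(1+\kappa)(1-\varrho)\omega^2=(e_c+o(1))\log n .
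\]
Let $\xi_i$ be the value of $\xi$ on the edge from $X_i$ to its nearest neighbor, so that $R_i^p=r^p\tau(\xi_i)$.

\begin{lem}\label{lem:nn}
Fix $\epsilon>0$. The following hold a.a.s.
\begin{itemize}
\item[(a)] Every $X_i$ is joined to a core point positioned within $o(1)$ of $Y_i$ by two edges with $\xi\le(e_u+\epsilon)\log n$.
\item[(b)] We have $|\xi_1-e_c\log n|\le\epsilon\log n$. The nearest neighbor of $X_1$ is joined to a core point positioned within $o(1)$ of $Y_1$ by an edge with $\xi\le(\frac23e_c+\epsilon)\log n$.
\item[(c)] If $\bk>0$, then $\max_i\xi_i\ge(e_u-\epsilon)\log n$.
\end{itemize}
\end{lem}

\begin{proof}
Condition on $(Y_i,Z_i)=(y,z)$ with $z$ good. For another data point $(Y,Z)$ put
\[
U=G(z,Z)-\tfrac12t(Z),\qquad U'=t(Z)+\frac{2\kappa}{4+\kappa}U,\qquad u_*=(1+\kappa)\varrho\,\omega .
\]
By \eqref{eq:zeta} and the definition of $\varrho$,
\begin{equation}\label{eq:U}
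\zeta=\xi_*+\tfrac\omega2t(z)+\omega(u_*-U),\qquad
t(Z)=-\frac{\kappa\omega}{2\varrho}+\frac{2\kappa}{4+\kappa}(u_*-U)+U'.
\end{equation}
In the Gaussian model $U$ and $U'$ are independent and centered, with $\Var[U]=(1+\kappa)\varrho^2$ and $\Var[U']\le\kappa$. Thus $u_*^2/(2\Var[U])\sim\alpha\log n$. Balls of radius $a$ and $a\log n$ both contain $n^{\alpha+o(1)}$ positions in expectation. For small fixed $s>0$, Lemma \ref{lem:gauss} now gives two facts.
\begin{itemize}
\item[(1)] W.o.p.\ some point positioned within $a$ of $y$ has $U\ge u_*-s\omega$ and $U'\le1$. Indeed, the number of such points is binomial with mean at least $n^{cs}$.
\item[(2)] With probability $1-o(1)$, uniformly in $(y,z)$, no point positioned within $a\log n$ of $y$ has $U\ge u_*+s\omega$, and none has both $U\ge u_*-2s\omega$ and $U'\ge s^{1/3}\omega$. Indeed, the expected numbers of such points are at most $n^{-cs}$ and $n^{Cs-cs^{2/3}}$.
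\end{itemize}
Fact (1) holds for all $i$ at once, and provides an edge with $\xi\le\xi_*+\frac\omega2t(Z_i)+s\omega^2+1$. By \eqref{eq:split}, the nearest neighbor of $X_i$ is then positioned within $a\log n$ of $Y_i$ and has $U\ge u_*-2s\omega$. So whenever (2) holds at $i$,
\begin{equation}\label{eq:xii}
\big|\xi_i-\xi_*-\tfrac\omega2t(Z_i)\big|\le2s\omega^2 .
\end{equation}

By \eqref{eq:U}, the point in (1) has $t\le-\kappa\omega/(2\varrho)+Cs^{1/3}\omega$. So does the nearest neighbor when (2) holds. By Lemma \ref{lem:count}, w.o.p.\ every data point has a core point positioned within $a$ of it with $G\ge(1-s)\omega$. For either of the two points just mentioned, \eqref{eq:zeta} shows that this second edge has
\[
\xi\le\frac{\kappa\omega^2}2\Big(1-\frac1{2\varrho}\Big)+Cs^{1/3}\omega^2\le\frac23\xi_*+Cs^{1/3}\omega^2 .
\]
The last step uses $\kappa=\frac43(1+\kappa)(1-\varrho^2)$ and $(1+\varrho)(1-\frac1{2\varrho})\le1$.

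Since $t(Z_1)$ is centered with bounded variance, (b) follows on taking $s$ small. By Lemma \ref{lem:gauss}, a.a.s.\ $\max_it(Z_i)\le(\sqrt{2\bk}+s)\sqrt{\log n}$. Together with
\[
\xi_*+\tfrac\omega2\sqrt{2\bk\log n}=(e_u+o(1))\log n,
\]
this gives (a). If $\bk>0$, the number of $i$ with $t(Z_i)\ge(\sqrt{2\bk}-s)\sqrt{\log n}$ is binomial with mean tending to infinity. The expected number of these at which (2) fails is a vanishing fraction of that mean. So a.a.s.\ \eqref{eq:xii} holds for one of them, which gives (c).
\end{proof}

\subsection{Convergence of Noisy PWSPD}

We can now prove the main result. Recall $\Delta$ from Table \ref{tab:notation}, $K_n$ from \eqref{eq:K}, and $\beta_c,\beta_u$ from \eqref{eq:thresholds}.

\begin{thm}\label{thm:main}
Suppose Assumption \ref{ass} holds. Let $p=p(n)\ge2$ satisfy $p/\tr\Sigma\to\infty$ and $p/\Delta\to\beta\in[0,\infty)$. The following limits hold in probability.
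\begin{itemize}
\item[(i)] For every such $\beta$,
\[
\frac{\ell_p^p(X_1,X_2)}{K_n\F_\beta(Y_1,Y_2)+R_1^p+R_2^p}\to1 .
\]
\item[(ii)] If $\beta<\beta_c$, then $K_n^{-1}\ell_p^p(X_1,X_2)-\F_\beta(Y_1,Y_2)\to0$. If $\beta>\beta_c$, then $\ell_p^p(X_1,X_2)/(R_1^p+R_2^p)\to1$. The latter limit also holds if $\beta_c<\infty$ and $p/\Delta\to\infty$.
\item[(iii)] The error $\max_{i,j}|K_n^{-1}\ell_p^p(X_i,X_j)-\F_\beta(Y_i,Y_j)|$ tends to $0$ if $\beta<\beta_u$, and to $\infty$ if $\beta>\beta_u$.
\end{itemize}
\end{thm}

\begin{proof}
Lemma \ref{lem:nn}(b), with \eqref{eq:tau}, \eqref{eq:mu} and \eqref{eq:small}, shows that $R_1^p/K_n\to0$ if $\beta e_c<\gamma$. If $\beta>0$, it shows that $R_1^p/K_n=n^{\beta e_c-\gamma+o(1)}$. The same holds for $R_2$. So (ii) for finite $\beta$ follows from (i).

For the upper bound in (i), go from $X_1$ to its nearest neighbor and then to the core point of Lemma \ref{lem:nn}(b). Do the same from $X_2$, and join the two core points by Proposition \ref{prop:upper}. The cost is at most
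\[
R_1^p+R_2^p+K_n\big(\F_\beta(Y_1,Y_2)+2\epsilon\big)+2r^pn^{(2e_c/3+\epsilon)\beta_n}.
\]
For small $\epsilon$, the last term is $o(R_1^p)$ if $\beta e_c>0$, and is $o(K_n)$ by \eqref{eq:small} if $\beta e_c=0$. This suffices, because $\F_\beta(Y_1,Y_2)$ is almost surely positive and its law does not depend on $n$.

The lower bound in (i) follows from Proposition \ref{prop:lower} when $\beta=0$, as then $R_1^p+R_2^p=o(K_n)$. Let $\beta>0$, fix $\eta>0$, and suppose that $\D(Y_1,Y_2)>3\eta$. An edge with $\D(y,y')\ge\eta$ has $\xi\ge\log^2n$, so it costs at least $r^pe^{c\log^2n}$. The denominator in (i) is at most $r^pn^C$, so we need only consider paths without such edges. These have at least three edges. The first and last cost at least $R_1^p+R_2^p$ in total. By Proposition \ref{prop:lower}, the rest cost at least $K_n(\F_\beta(Y_1,Y_2)-C\eta)$. Letting $\eta\to0$ proves (i).

Suppose next that $e_c>0$ and $\beta_n\to\infty$. Use the same two edges at each end, and join the two core points by applying Lemma \ref{lem:link} along a geodesic at spacing $a$. Apart from the nearest neighbor edges, this path has at most $n$ edges, all with $\xi\le\frac34e_c\log n$. By \eqref{eq:tau}, their total cost is at most $n^{1-c\beta_n}R_1^p$. Conversely, every path with at least two edges costs at least $R_1^p+R_2^p$. The direct edge costs more than this, since a.a.s.\ it has $\xi\ge\log^2n$. This completes (ii).

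If $\beta e_u<\gamma$, then by Lemma \ref{lem:nn}(a) and \eqref{eq:small} every data point reaches a nearby core point at cost $o(K_n)$. Propositions \ref{prop:lower} and \ref{prop:upper} then give uniform convergence. If $\beta e_u>\gamma$, Lemma \ref{lem:nn}(c) gives $\max_iR_i^p/K_n\to\infty$. Since $\ell_p^p(X_i,X_j)\ge R_i^p$ for $j\ne i$, this proves (iii).
\end{proof}

The $Y_i$ become dense in $\M$, so for $\beta<\beta_u$ the metric space $(\X,\ell_p^p/K_n)$ converges to $(\M,\F_\beta)$ in the Gromov--Hausdorff sense, in probability. The collapse for $\beta>\beta_c$ resembles that of commute distances on large graphs \cite{vLRH}, which also reduce to a sum of two local terms. It cannot be repaired by changing the power or the normalization.

\begin{cor}\label{cor:recover}
Let $f$ be nonconstant and $q>1$. If $(q-1)/d<\beta_c$, then for $p\sim(q-1)\Delta/d$,
\[
K_n^{-1}\ell_p^p(X_1,X_2)-\mathcal L_q^q(Y_1,Y_2)\to0\quad\text{in probability}.
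\]
If $(q-1)/d>\beta_c$, this convergence fails for every sequence $p\ge2$ with $p/\tr\Sigma\to\infty$ and every deterministic normalization in place of $K_n$.
\end{cor}

\begin{proof}
The first claim is Theorem \ref{thm:main}(ii). For the second, put $\beta'=(q-1)/d$ and suppose that convergence holds with a normalization $K_n'$. Pass to a subsequence on which $p/\Delta\to\beta\in[0,\infty]$. For a function $F$ of pairs of data points, write $F^\square=F_{12}+F_{34}-F_{13}-F_{24}$. This operation annihilates $R_i^p+R_j^p$.

If $\beta>\beta_c$, part (ii) of the Theorem and exchangeability give $\F_{\beta'}^\square=0$ almost surely. If $\beta\le\beta_c$, part (i) shows that $K_n/K_n'$ is bounded, and that $\F_{\beta'}^\square=b\F_\beta^\square$ almost surely for any limit point $b$ of this ratio. By continuity these identities hold on all of $\M^4$. Taking $y_1=y_2$ and $y_3=y_4$ gives $\F_{\beta'}=0$ or $\F_{\beta'}=b\F_\beta$. The first is false. The second, applied to nearby points, forces $f^{\beta-\beta'}$ to be constant, which is also false.
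\end{proof}

\subsection{The Role of the Noise Distribution: Examples}

Table \ref{tab:examples} lists the constants for several isotropic distributions. For i.i.d.\ coordinates $\kappa=\Ex[W_1^4]-1$, so at a given covariance the more harmful noise is the one with the larger kurtosis. Boundedness alone gives no protection, as the uniform distribution on a cube shows.

\begin{table}[h]
\centering\small
\begin{tabular}{l|ccc}
\toprule
\textsc{Noise}&$\bk$&$\lim\Delta/\sqrt{\alpha D\log n}$&$\beta_c\,\alpha/\gamma$\\
\midrule
uniform on a ball, or random signs&$0$&$\sqrt8$&$\infty$\\
uniform on a cube&$4/5$&$\sqrt{40/9}$&$(2-\sqrt{8/3})^{-1}\approx2.72$\\
Gaussian&$2$&$\sqrt{8/3}$&$1+1/\sqrt2\approx1.71$\\
\bottomrule
\end{tabular}
\caption{Effective dimensions and thresholds for $\Sigma=\sigma^2I$, where $\sigma D^{1/4}=n^{-\gamma+o(1)}$ and $\alpha=1-\gamma d$.}\label{tab:examples}
\end{table}

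If $\tr\Sigma\to0$, every fixed $p\ge2$ falls under the case $\beta=0$. The limit is then the plain geodesic distance for every $f$, although the noise vanishes. At the other extreme, let the noise be uniform on a ball of any fixed radius, even one exceeding the diameter of $\M$, and let $D=n^{4\gamma+o(1)}$. Then Assumption \ref{ass} holds with $\bk=0$, and every $\mathcal L_q^q$ is recovered uniformly over all pairs. Finally, \eqref{eq:thresholds} gives $\beta_c>\gamma/\alpha$ for every $\bk$. So no noise distribution in our class prevents recovery for $q\le1+d\gamma/\alpha$.

\section{Conclusion and Future Work}

Under high-dimensional noise, PWSPDs still interpolate between geometry and density, but the power must be measured against the effective dimension $\Delta$. On that scale the time constant is explicit, and the range of useful powers is set by the fluctuations of the norm of the noise.

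Several questions remain. The exponent $12$ in Assumption \ref{ass} comes from the Gaussian approximation and has not been optimized. For $D$ of order $\log n$ or smaller we expect the constants to depend on the full law of the noise, and our results do not cover that range. They also do not cover noise whose law varies along $\M$. We have not obtained rates of convergence, and we make no claim that raw PWSPDs are more efficient than PWSPDs computed after denoising. Estimating $\Delta$ from the data would turn Corollary \ref{cor:recover} into a rule for choosing $p$.

\appendix

\section{Proofs for Section \ref{sec:local}}\label{app:local}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
\underline{Case (N1).} Put $s_k=\sigma_k^2/h^2$, so that $\sum_ks_k^2=1$ and $\max_ks_k\le\log^{-6}n$. For a vector $z$ put $b_k=\sigma_kz_k/h^2$. Then
\[
t(Z)=\sum_ks_k(W_k^2-1),\qquad G(z,Z)=\sum_kb_kW_k .
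\]
Thus $z$ is good when $|\sum b_k^2-1|$ and $|\sum s_kb_k\Ex W_k^3|$ are at most $\log^{-3}n$, and $\max|b_k|\le\log^{-5}n$.

For $z=Z$ we have $b_k=s_kW_k$. Since $\sum s_k^4\le\log^{-12}n$, the Bernstein and Hoeffding inequalities show that the first two conditions fail with probability at most $Ce^{-c\log^6n}$. Put $u_k=s_k^2\log^{12}n\le1$. The third condition fails with probability at most
\[
\sum_k2e^{-c\log^2n/u_k}\le2e^{-c\log^2n}\sum_ku_k,
\]
which is negligible. For good $z$, the variable $\langle z,\Sigma Z\rangle/h^4=\sum s_kb_kW_k$ is sub-Gaussian with variance proxy $C\log^{-12}n$. Also $\langle v,Z\rangle$ is sub-Gaussian with variance proxy $C\|\Sigma\|\le Ch^2\log^{-6}n$. This proves (a).

For (b) we use Lindeberg's replacement method with multiplicative errors. Write $S=\sum_kS_k$ with $S_k=(s_k(W_k^2-1),b_kW_k,b_k'W_k)$. Let $S_k'$ be independent centered Gaussian vectors with the same covariances, and let $S'=\sum_kS_k'$. Put $v_k=s_k+|b_k|+|b_k'|$ and $B=(\log n)^{1.6}$. Then $\sum v_k^2\le C$ and $\max v_k\le3\log^{-5}n$, so $B^3\sum v_k^3\to0$.

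Let $F>0$ satisfy $|\nabla^jF|\le CB^jF$ for $j=1,2,3$. Then $e^{-CB|x'|}\le F(x+x')/F(x)\le e^{CB|x'|}$. Since $Bv_k\to0$, Taylor's theorem gives
\[
|\Ex F(x+S_k)-\Ex F(x+S_k')|\le CB^3v_k^3F(x),
\]
and both expectations are at least $F(x)/2$. Replacing one summand therefore changes the expectation by a factor $1+O(B^3v_k^3)$. Hence $\Ex F(S)=(1+o(1))\Ex F(S')$.

For a nonempty Borel set $E$, let $E^\delta$ be its open $\delta$-neighborhood. Take $F$ to be the convolution of $\exp(-(B\operatorname{dist}(\cdot,E)-1)_+)$ with a standard mollifier of radius $1/B$. It satisfies the derivative bounds, is at most $1$, and equals $1$ on $E$. It is negligible off $E^{\delta_n/2}$, because $B\delta_n=(\log n)^{1.05}$. So up to a negligible error,
\begin{equation}\label{eq:prok}
\Prob[S\in E]\le(1+o(1))\,\Prob[S'\in E^{\delta_n/2}],
\end{equation}
and the same holds with $S$ and $S'$ exchanged.

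\underline{Case (N2).} Here $\Sigma=\sigma^2I$, $h^2=\sigma^2\sqrt D$ and $D\ge\log^{12}n$. Write $Z=\sigma\sqrt{D+2}\,U^{1/D}\mathsf g/\|\mathsf g\|$, where $U$ is uniform on $[0,1]$ and $\mathsf g$ is an independent standard Gaussian vector. Then $t(Z)=((D+2)U^{2/D}-D)/\sqrt D$, so $\kappa=O(1/D)$. W.o.p.\ we have $|t(Z)|\le C\log^{-4}n$ and $Z=(1+O(\log^{-5}n))\sigma\mathsf g$, with a scalar prefactor.

By symmetry $t(Z)$ and $G(z,Z)$ are uncorrelated. Moreover
\[
\langle Z,\Sigma Z\rangle/h^4=1+t(Z)/\sqrt D,\qquad\langle z,\Sigma Z\rangle/h^4=G(z,Z)/\sqrt D .
\]
Gaussian tail bounds now give (a). They also show that $S$ is w.o.p.\ within $C\log^{-4}n$ of the Gaussian vector $S'=(0,G(z,\sigma\mathsf g),G(z',\sigma\mathsf g))$. So \eqref{eq:prok} and its reverse hold in this case too.

\underline{Conclusion.} In both cases the covariances of $S'$ and $S^*$ differ by $O(\log^{-3}n)$, so their square roots differ by $O(\log^{-3/2}n)$. The two vectors can therefore be coupled to lie within $\delta_n/2$ of each other w.o.p. Up to a negligible error we obtain $\Prob[S\in E]\le(1+o(1))\Prob[S^*\in E^{\delta_n}]$, and the same with $S$ and $S^*$ exchanged. Apply the first bound to $E=\{u>s\}$ and the second to $E=\{u^->s\}$, and integrate over $s\in[0,n^C]$.
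\end{proof}

\section{Proofs for Section \ref{sec:time}}\label{app:time}

\begin{proof}[Proof of Lemma \ref{lem:janson}]
We follow \cite{Janson}. Let $\nu$ be the intensity, and put $\W_{\mathbf x}=\W(\Pi\cup\mathbf x)-\W(\Pi)$. The multivariate Mecke formula \cite[Theorem 4.4]{LP} gives, for $s>0$,
\[
\Ex[\W e^{-s\W}]=\int\chi(\mathbf x)\,\Ex[e^{-s\W}e^{-s\W_{\mathbf x}}]\,\nu^k(d\mathbf x).
\]
Both $\W$ and $\W_{\mathbf x}$ increase when points are added to $\Pi$. Two bounded decreasing functions of a Poisson process are positively correlated \cite[Theorem 20.4]{LP}. With Jensen's inequality, this shows that the right side is at least $\Ex[e^{-s\W}]\,e^{-s\Theta}\,\Ex\W$. Thus $-\frac d{ds}\log\Ex e^{-s\W}\ge e^{-s\Theta}\Ex\W$. Integrating over $s\in(0,\infty)$ gives $-\log\Prob[\W=0]\ge\Ex\W/\Theta$.
\end{proof}

\end{document}
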